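# One Improvement Step on Monte Carlo Temporal Distances Is Near-Optimal under Reversibility and Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo methods for goal-conditioned reinforcement learning estimate the temporal distance of the policy that collected the data, rather than the optimal distance. We bound what this costs when the environment is an undirected graph on $n$ states and the data come from a reversible random walk. Suppose some policy solves a distribution of tasks in $T$ steps on average, and the data cover it with goal-averaged coefficient $C$. With deterministic moves, a stationary policy read off the exact Monte Carlo distance takes $O(\sqrt C\,TL)$ steps. Here $L$ is logarithmic in the inverse frequency of the rarest transition, so $L=O(\log n)$ for uniformly random moves. The bound holds at a discount for which the mean distance is $O(L)$, so it does not rely on events exponentially rare in $T$. A second Monte Carlo critic extends the result to moves that slip to a behavior move with probability below $1/2$, at a cost depending on the slip rate and the least move probability. For independent starts and goals and deterministic moves, we also give a finite-sample guarantee under realizability that allows non-Markov data with limited memory and nearly balanced traffic. Counterexamples show that the usual greedy extraction can be almost quadratically slower.

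## 1 Introduction

A temporal distance can be learned by propagating values through Bellman backups, or by predicting which states follow which in the data. The first approach targets the optimal distance but accumulates error. The second, Monte Carlo approach is supervised learning, but it targets the distance of the behavior policy. Myers et al. [1] combine the two in Temporal Metric Distillation (TMD). They also observe that Monte Carlo methods often win in practice, and leave open which of the two errors matters more.

One side of that comparison is poorly understood. The standard guarantee for a policy extracted from a behavioral critic is that it improves on the behavior [3, 5]. This says little when the behavior is a random walk, which in a puzzle may need as many moves as there are configurations. With deterministic moves, sending the discount to zero does recover shortest paths. However, the critic must then resolve probabilities that are exponentially small in the path length.

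This leads to the question we study: *how short a path can be extracted from events that are not exponentially rare?*

We view the discounted reaching probability as a voltage, and choose each move in proportion to the current that flows along it toward the goal. Our contributions, all for undirected graphs, are as follows.

1. **A square-root law** (Theorem 1). For reversible Markov data, deterministic moves and discount horizon $H$, this policy covers behavioral distance $d$ in $O(\sqrt H\,(d+L))$ expected steps.
2. **Near-optimality** (Theorem 2). In the same setting, it is within a factor $O(\sqrt C L)$ of any policy covered with coefficient $C$, for any $H\le CT^2$. No assumption is made on dimension, expansion or mixing time.
3. **Stochastic moves** (Theorem 3). If a move is replaced by a behavior move with probability $\sigma<1/2$, a corrected stationary policy obeys both bounds, up to a factor depending on $\sigma$ and the least move probability.
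4. **Learning** (Theorem 4). For independent starts and goals and deterministic moves, two accurate supervised predictors suffice. The data may be non-Markov, provided they have limited memory and use edges almost equally in both directions.

Section 5 shows that the factors $\sqrt C$ and $L$, and the reversibility assumption, cannot be dropped for policies that always decrease the distance. It also shows that greedy extraction can need order $T^2$ steps where ours needs $O(T\log T)$.

## 2 Related Work

### 2.1 Temporal Distances

Contrastive methods estimate discounted reaching probabilities [3], whose normalized negative logarithm is a quasimetric [2]. Quasimetric and divide-and-conquer methods use the triangle inequality to move from this distance toward the optimal one [1, 4, 5, 6, 7]. We keep the behavioral distance and change the extraction rule. Planning by ascending a harmonic function [13], and the small-discount limit that gives shortest paths [14], are classical.

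### 2.2 Offline Reinforcement Learning

One step of policy improvement is a strong empirical baseline [8]. Laidlaw et al. [9] find that acting greedily on the random policy's values is often optimal, and base a complexity measure on this property. Recent hitting-time bounds for rollout policies assume a good approximation of the optimal value [10]. We derive near-optimality from properties of the data. The learner in Section 4 is related to hindsight imitation [11] and to guidance as policy improvement [12].

### 2.3 Random Walks and Electrical Flows

The Carne–Varopoulos bound [15] shows that a short path exists whenever a reversible walk is likely to connect two states. Theorem 1 finds a comparable path by a local rule.

The closest result we know is the localization theorem of Schild, Rao and Srivastava [16]; see also [17] for expanders. By superposition, it bounds the mean length of start-to-goal electrical flows by $O(\sqrt C\,T\log^2 n)$. Their factor $\log^2 n$ has reportedly been sharpened to $\log n$ by Gurel-Gurevich, Nachmias and Sachdeva. Those flows depend on the start as well as the goal, so they do not define a stationary goal-conditioned policy. They also assume exact moves and exact potentials.

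We borrow four ideas. Following a net probability current underlies probability-flow generative models [19]. The entropy argument in Lemma A.2 comes from the study of harmonic functions [18]. The slip model is that of biased random walks [20]. Accumulating Hellinger errors along a trajectory is standard [21].

## 3 The Current Policy

### 3.1 Notation

The states form a connected undirected graph on $n$ vertices, with loops allowed. An action is a move to a neighbor. Moves are deterministic except in Section 3.4.

The behavior policy is a Markov chain $P$ whose positive entries are the edges. It has stationary law $\mu$ and transition frequencies $c(x,y)=\mu(x)P(x,y)$. Throughout Section 3 it is **reversible**, meaning $c(x,y)=c(y,x)$. We set
$$L=\log(e/c_{\min}),$$
where $c_{\min}$ is the least positive frequency. Uniformly random moves on any such graph are reversible and have $L=O(\log n)$.

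For a discount $\gamma\in[1/2,1)$, let $H=\gamma/(1-\gamma)\ge1$. Write $\tau_g$ for the first time at $g$. The behavioral successor distance [2] is
$$d(x,g)=-\log u_g(x),\qquad u_g(x)=\mathbb E^P_x[\gamma^{\tau_g}].$$
The strong Markov property gives the triangle inequality for $d$. We drop the subscript when $g$ is fixed. The function $u$ is the unique solution of
$$u(g)=1,\qquad Pu(x)=(1+1/H)\,u(x)\quad(x\ne g).\tag{1}$$

A *task* is a pair $(s,g)$. Given a task distribution, a *comparator* is any policy, possibly history-dependent, that reaches the goal in finite mean time. Let $\rho(x,y)$ be its expected number of transitions from $x$ to $y$, averaged over tasks. Its mean time and coverage coefficient are
$$T=\sum_{x,y}\rho(x,y),\qquad C=\frac1{T^2}\sum_{x,y}\frac{\rho(x,y)^2}{c(x,y)}.$$
We assume $T\ge1$. Note that $1\le C\le\max_{x,y}\rho(x,y)/(Tc(x,y))$. Goals are averaged out before the ratio is taken, so $C$ can be constant even when each task uses a tiny part of the graph.

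### 3.2 A square-root law

Define the *current policy* by
$$\pi(y\mid x,g)\ \propto\ P(x,y)\,\bigl(e^{\,d(x,g)-d(y,g)}-1\bigr)_+ .\tag{2}$$
Equation (1) makes the normalizer positive for $x\neq g$. The rule reweights the behavior policy once, using only the distances of neighboring states.

**Theorem 1.** *For reversible behavior and deterministic moves, the current policy satisfies, for every task $(s,g)$,*
$$\mathbb E[\tau_g]\le d(s,g)+\sqrt{H\,d(s,g)\,\bigl(d(s,g)+L\bigr)}.$$

For the greedy policy, (1) guarantees progress of only $\log(1/\gamma)$ per step. This gives a bound of order $Hd$, which Section 5 shows can be attained.

The paths in Theorem 1 can be much shorter than anything in the data. By [15], the behavior moves between two given states at graph distance $D$ in $t$ steps with probability at most $2e^{L/2-D^2/(2t)}$. Passages much shorter than $D^2/L$ are therefore essentially never observed.

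### 3.3 Comparison with optimal policies

Coverage forces the behavioral distance to be small, and Theorem 1 converts this into a bound on time.

**Theorem 2.** *Let the behavior be reversible. For any task distribution and any comparator with parameters $T$ and $C$,*
$$\mathbb E[d(s,g)]\le 4L+20\,LT\sqrt{C/H}.\tag{3}$$
*With deterministic moves, the current policy satisfies*
$$\mathbb E[\tau_g]\le 9L\sqrt H+40\,L\sqrt C\,T.\tag{4}$$
*In particular, at $H=CT^2$ its mean time is at most $49L\sqrt C\,T$, and $\mathbb E[d(s,g)]\le24L$.*

**Corollary.** *Assume deterministic moves.*

*(a) Consider a Cayley graph with a symmetric set of $A$ generators, such as a permutation puzzle, under uniformly random behavior. Every task at graph distance $D$ is solved in at most $(9\sqrt H+40\sqrt A\,D)\log(enA)$ expected steps.*

*(b) For every graph and every task distribution with $s\ne g$, there is one reversible, goal-independent behavior whose current policy is within a factor $O(\log n)$ of the optimal mean time $T$. This holds at $H=T^2$, with $\mathbb E[d(s,g)]=O(\log n)$.*

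### 3.4 Stochastic moves

Now suppose that, with known probability $\sigma$, the chosen move is replaced by a draw from $P(x,\cdot)$. For uniform behavior this is the usual slippery gridworld. The behavior chain is still $P$, so $d$ is unchanged and (3) still holds.

Slips push probability mass off the current. An agent with memory could retrace them. A stationary policy can instead send the same amount of mass back on average. Define
$$j(x)=\sum_yP(x,y)\bigl(u(y)-u(x)\bigr)_+,\qquad w=\frac1{1-\sigma}\sum_{k\ge0}\Bigl(\frac{\sigma}{1-\sigma}\Bigr)^kP^kj .$$
Thus $w$ is a second Monte Carlo value of the behavior policy, with reward $j$ and a short horizon. Let
$$\pi_\sigma(y\mid x,g)\ \propto\ P(x,y)\Bigl[\bigl(u(y)-u(x)\bigr)_++\sigma w(y)\Bigr].\tag{5}$$

**Theorem 3.** *Let the behavior be reversible, with least positive move probability $p_{\min}$, and put $\kappa=1+\log(2/p_{\min})$. If $\sigma<1/2$ and $H\ge1/(1-2\sigma)$, then for every task the policy $\pi_\sigma$ satisfies*
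$$\mathbb E[\tau_g]\le\frac{50\,\kappa}{(1-2\sigma)^{3/2}}\,\sqrt H\,\bigl(d(s,g)+L\bigr).$$
*By (3), its mean time is $O\bigl(\kappa(1-2\sigma)^{-3/2}L(\sqrt H+\sqrt C\,T)\bigr)$ for every task distribution and comparator.*

No policy satisfies a bound of the first kind when $\sigma>1/2$. Take a complete tree of large fixed degree, with the goal at the root. Every policy drifts toward the leaves and needs time exponential in the depth, while $d+L$ is linear in the depth.

Proofs are in Appendices A–C.

## 4 Implementing the Current Policy

The current can be learned without knowing the behavior policy, and without assuming that it is Markov.

### 4.1 Data with memory

Let the data be any stationary process $(X_t)_{t\in\mathbb Z}$ moving along the edges. Let $\mu$ be the law of $X_0$ and $c$ the law of $(X_0,X_1)$. Define its *imbalance* $\iota$ and *memory* $\mathcal M$ by
$$\iota=\tfrac12\sum_{x,y}|c(x,y)-c(y,x)|,\qquad \mathcal M=\sum_{k\ge1}I(X_{-1};X_k\mid X_0),$$
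where $I$ is mutual information. Put $\bar L=1+\log n+\mathcal M$.

A reversible chain has $\iota=\mathcal M=0$. Suppose instead that the behavior carries a finite internal state, such as a heading, which at each step is redrawn with probability $\alpha$ from its stationary law given the position. Then $\mathcal M\le(\log n)/\alpha$ (Appendix D).

### 4.2 Two supervised predictors

Draw $K$ independently with $\Pr(K=k)=(1-\gamma)\gamma^k$ for $k\ge0$, and label the goal $g=X_K$. Define
$$p^\pm(y\mid x,g)=\Pr(X_{\pm1}=y\mid X_0=x,\ X_K=g).$$
The first predictor is hindsight imitation. The second predicts the move that would undo the previous step. Given estimates $\hat p^\pm$, which are distributions over neighbors, set
$$\hat\pi(y\mid x,g)\ \propto\ \bigl(\hat p^+/\gamma-\hat p^-\bigr)_++\eta\,\bigl(\hat p^+/\gamma+\hat p^-\bigr).\tag{6}$$
For a reversible chain, exact predictors and $\eta=0$, this is (2). The second term adds no net flow, and it makes the policy stable under estimation error.

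Write $\mathsf h(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ and
$$\Delta=\mathbb E_{(x,g)=(X_0,X_K)}\bigl[\mathsf h(p^+,\hat p^+)+\mathsf h(p^-,\hat p^-)\bigr].$$
This is at most the total excess log loss on the training distribution.

**Theorem 4.** *Let moves be deterministic, let $\mathcal M<\infty$, and draw $s$ and $g$ independently from $\mu$. Given a comparator with parameters $T,C$ and $\varepsilon\in(0,1)$, set $\eta=\varepsilon/(2\sqrt C\,T)$ and $H=\bar L/\eta^2$. Suppose that*
$$\iota\le\eta,\qquad \Delta\le\frac{\varepsilon^5}{2^{12}\,C^{3/2}T^3\bar L}.$$
*Then $\hat\pi$ reaches the goal within $10\sqrt C\,T\bar L/\varepsilon^2$ steps with probability at least $1-3\varepsilon$.*

*If $p^+$ and $p^-$ lie in a finite class $\mathcal F$, maximum likelihood attains this error with probability $1-\delta$ from $2^{14}C^{3/2}T^3\bar L\,\varepsilon^{-5}\log(2|\mathcal F|/\delta)$ independent samples of $(X_{-1},X_0,X_1,X_K)$.*

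The theorem needs no Bellman completeness and no coverage assumption on the learned policy. The policy built from exact predictors visits state–goal pairs in a way that the training distribution already controls. The proof is in Appendix D.

## 5 Ablations

We test each ingredient with an exact example. Call a policy *descending* if every move strictly decreases $d(\cdot,g)$. Both the current policy and the greedy policy, which minimizes $d(y,g)$ over neighbors $y$, are descending.

**Proposition 5.** *There are examples with deterministic moves as follows. The first three are reversible.*

*(a) For every $H\ge1$, there are examples with $T=2$, $C=3$ and arbitrarily large $L$, where every descending policy takes at least $L\sqrt H/10$ steps.*

*(b) For every integer $T\ge4$ and every $C_0\ge1$, there is an example with $C\le3C_0$ where, for all $H\ge C_0$, every descending policy takes at least $\sqrt{C_0}\,T/8$ steps.*

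*(c) There are examples with $C=O(1)$, $H=\Theta(T^2)$, $L=O(\log T)$ and $d(s,g)=O(1)$, where the greedy policy takes $\Omega(T^2)$ steps on average.*

*(d) There are irreversible Markov examples with $C=3$, $H=T^2$ and $L=O(\log T)$, where every descending policy takes $\Omega(T^3)$ steps.*

So the first term of (4) is tight, and the second is tight up to the factor $L$. The constructions are in Appendix E.

## 6 Discussion

Under reversibility and coverage, with deterministic moves, using the behavioral distance costs a factor $O(\sqrt C L)$ in time. The stitching comes from cancellation. Back-and-forth motion in the data contributes nothing to the net current, and what remains has length about $\sqrt H$. Some apparent failures of Monte Carlo critics may therefore be failures of the extraction rule.

### 6.1 Limitations and Future Work

These results answer only part of the question in [1]. We bound the behavioral error and do not analyze the error of temporal-difference learning. Theorem 3 treats one noise model with exact critics, and does not cover one-way teleporters. Theorem 4 requires independent starts and goals, and we do not claim that its sample bound is optimal. Proposition 5(d) shows that drift in the data can defeat every descending rule, which leaves a clear role for methods such as TMD.

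## A Two Lemmas

**Lemma A.1.** *Fix $g$ and a nonnegative measure $\nu$ of mass at most $1$. Let $F(x,y)\ge0$ and $F(x)=\sum_yF(x,y)$. Suppose that for each $x\ne g$,*
$$F(x)-\sum_yF(y,x)=\nu(x)/H,\tag{7}$$
*and that $F(x)=0$ if $\nu(x)=0$. Run the chain with transitions $F(x,y)/F(x)$ from a state $s$ with $\nu(s)>0$, stopping at $g$. Let $N_s(x)$ be its expected number of visits to $x\ne g$. Then*
$$\text{(i)}\ \ \sum_s\nu(s)N_s(x)\le HF(x),\qquad \text{(ii)}\ \ \sum_{x\ne g}N_s(x)\frac{\nu(x)}{F(x)}\le H\Bigl(1+\log\frac1{\nu(s)}\Bigr).$$

*Proof.* By (7), states $x\neq g$ with $\nu(x)=0$ are never entered, so we discard them. Run the chain in continuous time with rates $F(x,y)/\nu(x)$, counting loops as jumps. Its expected time at $x$ is $N_s(x)\nu(x)/F(x)$.

Let $Q$ be its generator restricted to states other than $g$. Equation (7) gives $\nu Q\le-\nu/H$. Since $e^{tQ}$ is entrywise nonnegative, $\nu e^{tQ}\le e^{-t/H}\nu$. Integrating over $t$ gives (i).

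The same inequality shows that the chain started at $s$ survives to time $t$ with probability at most $\min\{1,e^{-t/H}/\nu(s)\}$. Integrating gives (ii). ∎

Write $\|v\|_c^2=\sum_{x,y}c(x,y)v(x,y)^2$, and $\mathrm{TV}$ for total variation distance.

**Lemma A.2.** *Let $(X_t)$ be stationary. Let $K$ be independent of it, with nonincreasing probabilities $q_0\ge q_1\ge\cdots$ and $q_0=1/M$. Let $G_x$ be the law of $X_K$ given $X_0=x$. Let $R_{xy}$ be the law of $X_{1+K}$ given $(X_0,X_1)=(x,y)$. Put $v_1(x,y)=\mathrm{TV}(R_{xy},G_x)$ and $v_2(x,y)=\mathrm{TV}(R_{xy},G_y)$. Then*
$$\|v_1\|_c+\|v_2\|_c\le2\sqrt{\bar L/M}.\tag{8}$$
*Moreover, the trajectory $x_0,\dots,x_\tau$ of any comparator satisfies*
$$\mathbb E\sum_{t<\tau}\mathrm{TV}(G_{x_t},G_{x_{t+1}})\le2T\sqrt{C\bar L/M}.\tag{9}$$

*Proof.* Put $I_k=I(X_0;X_k)$ and $m_k=I(X_0;X_{k+1}\mid X_1)$. By stationarity, $\sum_{k\ge0}m_k=\mathcal M$. Convexity and Pinsker's inequality give
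$$\|v_2\|_c^2\le\tfrac12\sum_kq_km_k\le\frac{\mathcal M}{2M}.$$

Expanding $I(X_0,X_1;X_{k+1})$ in both orders gives
$$I(X_1;X_{k+1}\mid X_0)=I_k-I_{k+1}+m_k.$$
Since $q_k$ is nonincreasing, summation by parts gives $\sum_kq_k(I_k-I_{k+1})\le q_0I_0\le(\log n)/M$.

Let $G'_x$ be the law of $X_{1+K}$ given $X_0=x$. By Pinsker's inequality again,
$$\|\mathrm{TV}(R_{xy},G'_x)\|_c^2\le\frac{\log n+\mathcal M}{2M}.$$
Also $\mathrm{TV}(G_x,G'_x)\le1/M$, which is the total variation distance between $K$ and $K+1$. The left side of (8) is therefore at most $(\sqrt{2(\bar L-1)}+1)/\sqrt M\le2\sqrt{\bar L/M}$.

For (9), use $\mathrm{TV}(G_x,G_y)\le v_1+v_2$ and Cauchy–Schwarz, in the form $\sum\rho v\le\sqrt C\,T\,\|v\|_c$. ∎

## B Analysis of the Current Policy

Fix $g$ and define
$$\nu=\mu u,\qquad J(x,y)=c(x,y)\bigl(u(y)-u(x)\bigr)_+,\qquad \xi(x,y)=d(x,g)-d(y,g).$$
Reversibility and (1) give, for $x\ne g$,
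$$\sum_y\bigl(J(x,y)-J(y,x)\bigr)=\mu(x)\bigl(Pu(x)-u(x)\bigr)=\nu(x)/H.$$
So $J$ satisfies (7), and so does $J+S$ for any symmetric $S\ge0$. We also have $1+\log(1/\nu(s))\le d(s,g)+L$.

For weights $\psi\ge0$, put $\Gamma(\psi)=\sum_{x,y}\psi(x)J(x,y)\xi(x,y)$. When $\xi>0$,
$$e^\xi-1\le(e^\xi-1)\xi+\xi\qquad\text{and}\qquad\xi^2\le(e^\xi-1)\xi.$$
Since $J(x,y)=\nu(x)P(x,y)(e^{\xi(x,y)}-1)_+$, Cauchy–Schwarz yields
$$\sum_{x,y}\psi(x)J(x,y)\le\Gamma(\psi)+\Bigl(\Gamma(\psi)\sum_x\nu(x)\psi(x)\Bigr)^{1/2}.\tag{10}$$

**Proof of Theorem 1.** The current policy is the chain of Lemma A.1 with $F=J$. Take $\psi(x)=N_s(x)/J(x)$ for $x\neq g$, and $\psi(g)=0$. The left side of (10) is $\mathbb E[\tau_g]$. The increments $\xi$ telescope along every trajectory, so $\Gamma(\psi)=d(s,g)$. Lemma A.1(ii) gives $\sum\nu\psi\le H(d(s,g)+L)$. ∎

**Proof of Theorem 2.** Apply Lemma A.2 with $K$ uniform on $\{0,\dots,M-1\}$, where $M=\lceil HL\rceil$. Here $\bar L=1+\log n\le L$.

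Suppose $\mathrm{TV}(G_x,G_y)\le1/2$. Reversibility gives $G_z(y)=\mu(y)G_y(z)/\mu(z)$. By Cauchy–Schwarz,
$$\sum_zG_x(z)G_z(y)\ge\mu(y)\sum_z\frac{\min\{G_x(z),G_y(z)\}^2}{\mu(z)}\ge\frac{\mu(y)}4.$$
The left side is an average of the probabilities $P^k(x,y)$ over $k\le2M-2\le2HL$. Hence the behavior hits $y$ from $x$ within $2HL$ steps with probability at least $\mu(y)/4$. Since $\log(1/\gamma)\le1/H$,
$$d(x,y)\le2L+\log(4/\mu(y))\le4L.$$
Separately, every edge satisfies $d(x,y)\le-\log(\gamma P(x,y))\le L$.

Now take a comparator trajectory. Give each step the weight $\mathrm{TV}(G_{x_t},G_{x_{t+1}})$, and let $V$ be the total weight. Scan the trajectory, closing a block as soon as its weight exceeds $1/2$. There are at most $2V$ closed blocks.

Each closed block is a segment of weight at most $1/2$ followed by one edge, so its endpoints are at distance at most $5L$. The remainder contributes at most $4L$. The triangle inequality gives $d(s,g)\le4L+10LV$. By (9), $\mathbb E V\le2T\sqrt{C/H}$, which proves (3). This argument uses only that the comparator travels along edges, so it also applies with slips.

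Finally, Theorem 1 gives $\mathbb E[\tau_g\mid s,g]\le\sqrt H\,(2d(s,g)+L/2)$. Averaging and using (3) proves (4). ∎

**Proof of the Corollary.** (a) Translate a shortest path by a uniformly random group element. If the path uses generator $a$ exactly $n_a$ times, then $T=D$ and $C=A\sum_an_a^2/D^2\le A$. The current policy has the same expected time on every translate, so (4) applies to the original task.

(b) Let $\rho$ come from a shortest-path policy. Let $c$ be the equal mixture of the uniform law on directed edges and the law $(\rho(x,y)+\rho(y,x))/(2T)$. This $c$ is symmetric, so it defines a reversible chain. It has $C\le4$ and $L=O(\log n)$. Apply Theorem 2. ∎

## C Analysis with Stochastic Moves

**Proof of Theorem 3.** Assume $s\ne g$. Put $b=1-2\sigma$ and $\Lambda=d(s,g)+L\geq 1$. By definition,
$$(1-\sigma)w=j+\sigma Pw.\tag{11}$$
At every state, $j\le Pu\le(1+1/H)u\le2u$. Summing the series for $w$ and using $H\ge1/b$ gives
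$$w\le\frac{2u}{b-\sigma/H}\le\frac{4u}{b}.$$

By (11), the normalizer in (5) is $(1-\sigma)w(x)$. The executed transition law $(1-\sigma)\pi_\sigma+\sigma P$ is therefore $F(x,y)/F(x)$, where
$$F=J+S,\qquad S(x,y)=\sigma c(x,y)\bigl(w(x)+w(y)\bigr),\qquad F(x)=\mu(x)w(x).$$
Since $S$ is symmetric, Lemma A.1 applies.

Put $\phi(x)=N_s(x)/F(x)$ for $x\ne g$, $\phi(g)=0$, and $\psi=\phi+H$. The lemma gives $\phi\le H/\nu(s)$ and $\sum\nu\psi\le2H\Lambda$. For $x\ne g$, counting visits gives
$$\phi(x)F(x)-\sum_y\phi(y)F(y,x)=\mathbf 1_{x=s}.$$
Add $H$ times (7), and sum against any function $f$ with $f(g)=0$:
$$\sum_{x,y}\psi(x)F(x,y)\bigl(f(x)-f(y)\bigr)=f(s)+\sum_x\nu(x)f(x).\tag{12}$$

Let $\mathrm{kl}(a,a')=a\log(a/a')-a+a'\ge0$. This equals $\sup_\theta\{\theta a-a'(e^\theta-1)\}$, so
$$\theta(a-a')\le\mathrm{kl}(a,a')+\theta^2a'\qquad(0\le\theta\le1).\tag{13}$$

*Step 1: $\psi$ varies little along the flow.* Use $f=\log(\psi/H)$ in (12). By (7), the left side equals $\mathcal E+\sum\nu\phi/H$, where
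$$\mathcal E=\sum_{x,y}F(x,y)\,\mathrm{kl}\bigl(\psi(x),\psi(y)\bigr).$$
The right side is at most $\log(1+1/\nu(s))+\sum\nu\phi/H$. Hence $\mathcal E\le\Lambda$.

*Step 2: slips undo little progress.* Use $f=d(\cdot,g)$ in (12). Since $u\log(1/u)\le1$, the right side is at most $\Lambda$. Pairing opposite edges of $S$ gives
$$\Gamma(\psi)\le\Lambda+\sum_{\xi(x,y)>0}S(x,y)\,\xi(x,y)\bigl(\psi(y)-\psi(x)\bigr).$$

Consider an edge with $\xi>0$. From $u(x)\ge\gamma P(x,y)u(y)$ we get $1+\xi\le\kappa$. We also have $S(x,y)\le4c(x,y)u(y)/b$ and $\xi\le(1+\xi)(1-e^{-\xi})$. Together these give $S\xi\le(4\kappa/b)J$.

Put $B=8\kappa/b$ and apply (13) with $\theta=\xi/B$. The summand above is at most
$$B\,F(y,x)\,\mathrm{kl}\bigl(\psi(y),\psi(x)\bigr)+\tfrac12\psi(x)J(x,y)\xi(x,y).$$
So $\Gamma(\psi)\le2(1+B)\Lambda\le18\kappa\Lambda/b$. By (10) and $1/b\le\sqrt{H/b}$,
$$W_J:=\sum_{x,y}\psi(x)J(x,y)\le\frac{18\kappa\Lambda}b+6\Lambda\sqrt{\frac{\kappa H}b}\le24\,\kappa\Lambda\sqrt{H/b}.$$

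*Step 3: count all steps.* Let $W=\sum_x\psi(x)\mu(x)w(x)$, so that $\mathbb E[\tau_g]\le W$. Multiply (11) by $\mu\psi$ and sum:
$$(1-\sigma)W=W_J+\sum_{x,y}\sigma c(x,y)w(y)\psi(x).$$
By (13) with $\theta=b$,
$$\psi(x)\le\mathrm{kl}\bigl(\psi(x),\psi(y)\bigr)/b+(1+b)\psi(y).$$
The last sum is therefore at most $\mathcal E/b+\sigma(1+b)W$. Thus $b(1-\sigma)W\le W_J+\Lambda/b$, which gives $W\le50\,\kappa\,b^{-3/2}\sqrt H\,\Lambda$. ∎

## D Analysis of the Learned Policy

**Lemma D.1.** *Let two policies $\pi,\hat\pi$ start from the same task distribution, and suppose $\pi$ reaches the goal almost surely. Let $\Sigma$ be the expectation under $\pi$ of the sum of $\mathsf h(\pi,\hat\pi)$ over the steps of an episode. Then the two episode laws are within total variation $7\Sigma+2\sqrt\Sigma$.*

*Proof.* Along an episode of $\pi$, let $Y_t=\sqrt{\hat\pi/\pi}-1$, evaluated at the move taken. Let $\mathsf h_t$ be the value of $\mathsf h(\pi,\hat\pi)$ at that step. Given the past, $Y_t$ has mean $-\mathsf h_t/2$ and second moment at most $\mathsf h_t$. The total variation equals
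$$\mathbb E\Bigl(1-\prod_t(1+Y_t)^2\Bigr)_+.$$

The probability that some $Y_t<-1/2$ is at most $4\Sigma$. Otherwise $\log(1+Y_t)\ge Y_t-Y_t^2$ for all $t$, so the integrand is at most
$$2\sum_tY_t^2+\sum_t\mathsf h_t+2\Bigl|\sum_t(Y_t+\mathsf h_t/2)\Bigr|.$$
The last sum is a martingale with second moment at most $\Sigma$. The display therefore has mean at most $3\Sigma+2\sqrt\Sigma$. ∎

**Proof of Theorem 4.** Use Lemma A.2 with the geometric lag, so that $M=H+1$ and $\sqrt{\bar L/M}\le\eta$. Define
$$\nu_g(x)=\mu(x)G_x(g),\qquad E_g(x,y)=c(x,y)R_{xy}(g).$$
If $X_0\ne X_K$ then $K\ge1$. Stationarity and memorylessness of $K$ therefore give, for $x\ne g$,
$$\nu_g(x)\,p^+(y\mid x,g)=\gamma E_g(x,y),\qquad \nu_g(x)\,p^-(y\mid x,g)=E_g(y,x).$$
Let $\pi$ be the policy (6) with exact predictors. It follows the flow
$$F_g(x,y)=\bigl(E_g(x,y)-E_g(y,x)\bigr)_++\eta\bigl(E_g(x,y)+E_g(y,x)\bigr).$$
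The net outflow at $x\ne g$ is $\nu_g(x)(1/\gamma-1)=\nu_g(x)/H$, so Lemma A.1 applies. We first draw tasks from the training law $\nu_g(s)$. By Lemma A.1(i), the expected number of visits to $(x,g)$ is at most $HF_g(x)$.

*Length.* The sum $\sum_{x,y,g}(E_g(x,y)-E_g(y,x))_+$ is the total variation between the laws $c(x,y)R_{xy}(g)$ and $c(y,x)R_{yx}(g)$. Pass between them through $c(x,y)G_x(g)$ and $c(y,x)G_x(g)$. By (8), the sum is at most $\|v_1\|_c+\iota+\|v_2\|_c\le3\eta$. The mean episode length is thus at most
$$5H\eta=10\sqrt C\,T\bar L/\varepsilon.$$
By Markov's inequality, $\pi$ meets the stated deadline with probability at least $1-\varepsilon$.

*Estimation error.* Fix $x\neq g$, and let $a$ and $\hat a$ be the unnormalized weight vectors of $\pi$ and $\hat\pi$ in (6). Then $F_g(x)=\nu_g(x)\|a\|_1$. Normalizing the vectors $\sqrt a$ and $\sqrt{\hat a}$ gives
$$\|a\|_1\,\mathsf h(\pi,\hat\pi)\le4\|\sqrt a-\sqrt{\hat a}\|_2^2.$$
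The map $(r,t)\mapsto\sqrt{(r^2-t^2)_++\eta(r^2+t^2)}$ is Lipschitz with constant $(1+\eta)/\sqrt\eta\le2/\sqrt\eta$. Since $1/\gamma\le2$,
$$\|\sqrt a-\sqrt{\hat a}\|_2^2\le\frac8\eta\bigl[\mathsf h(p^+,\hat p^+)+\mathsf h(p^-,\hat p^-)\bigr].$$
Summing over visits gives $\Sigma\le32H\Delta/\eta\le\varepsilon^2/16$. By Lemma D.1, replacing $\pi$ with $\hat\pi$ changes the success probability by at most $\varepsilon$.

*Task distribution.* Stationarity gives $\mu=\sum_g\mu(g)G_g$. By convexity and (9), the total variation between the training law and $\mu\otimes\mu$ is
$$\mathbb E_{s\sim\mu}\mathrm{TV}(G_s,\mu)\le\mathbb E_{s,g\sim\mu}\mathrm{TV}(G_s,G_g)\le2\sqrt C\,T\eta=\varepsilon.$$
The three losses sum to $3\varepsilon$.

*Samples.* Suppose a candidate predictor has mean $\mathsf h$-error $\Delta'$. On $N$ samples, the square root of its likelihood ratio against the truth has mean $(1-\Delta'/2)^N$. It therefore matches or beats the truth with probability at most $e^{-N\Delta'/2}$. A union bound over $\mathcal F$ and both predictors gives $\Delta\le4\log(2|\mathcal F|/\delta)/N$ with probability $1-\delta$. ∎

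**The memory bound of Section 4.1.** Let $Z_t=(X_t,U_t)$ be a stationary finite Markov chain whose steps have two stages. First, with probability $\alpha$, the internal state $U_t$ is redrawn from its stationary law given $X_t$. Call the result $U'_t$. Then $Z_{t+1}$ is drawn given $(X_t,U'_t)$.

Let $\chi$ indicate a redraw at time $0$. Given $\chi=1$, the pair $(X_0,U_0')$ is stationary, and $U'_0$ is independent of $U_0$ given $X_0$. For $k\ge1$, data processing gives
$$\alpha I(X_{-1};X_k\mid X_0)\le\alpha I(U'_0;X_k\mid X_0)\le I(\chi,U'_0;X_k\mid Z_0)\le I(Z_1;X_k\mid Z_0).$$
The last term is the entropy difference $\mathrm{Ent}(X_k\mid Z_0)-\mathrm{Ent}(X_{k-1}\mid Z_0)$. Summing over $k$ gives $\alpha\mathcal M\le\log n$. ∎

## E Proof of Proposition 5

Put $h=1/H$. In (a)–(c), the behavior chooses edges in proportion to symmetric weights, so it is reversible.

**(a)** Join a hub $o$ to states $s_1,\dots,s_m,g_1,\dots,g_m$ by edges of weight $1$. Join each $s_i$ to $g_i$ by a private corridor of $\ell=\lfloor\frac14\sqrt H\log m\rfloor$ edges, each of weight $1/\ell$. Tasks are uniform over the pairs $(s_i,g_i)$. Passing through the hub has $T=2$ and $C=3$.

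Fix the goal $g_1$. Each step from the hub enters $\{s_1,g_1\}$ with probability $1/m$, so $u(o)\le H/m$. Let $\cosh\beta=1+h$, so that $\beta\le\sqrt{2h}\le\sinh\beta$. Counting only walks that cross the corridor without returning to $s_1$,
$$u(s_1)\ge\frac{\gamma}{\ell+1}\cdot\frac{\sinh\beta}{\sinh\ell\beta}\ge\frac{\sqrt{2h}}{(\ell+1)\sqrt m}.$$
For large $m$ this exceeds $H/m$, and $L=\log(6em\ell)\le2\log m$. A descending policy never visits the hub, so it needs $\ell\ge L\sqrt H/10$ steps.

**(b)** Join $s$ to $g$ by two paths of unit edges. The first has length $T$, and each of its interior vertices has a loop bringing its total weight to $2C_0$. The second has length $\ell=\lceil\sqrt{C_0}\,T/8\rceil$. Following the first path has
$$C=\bigl(2C_0(T-1)+2\ell+2\bigr)/T\le3C_0.$$

Let $\cosh\beta_1=1+C_0h$ and $\cosh\beta_2=1+h$. On path $i$, equation (1) reads $u_{k+1}+u_{k-1}=2\cosh(\beta_i)u_k$. For $H\ge C_0$ we have $\beta_1\ge\sqrt{C_0h}$ and $\beta_2\le\sqrt{2h}$. Hence $(\ell+\frac12)\beta_2<(T-1)\beta_1$.

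Suppose the first step along path 1 increases $u$. The recurrence then gives $1\ge u(s)\cosh((T-1)\beta_1)$. By (1) at $s$, the first vertex on path 2 has value below $(1+2h)u(s)$. The recurrence on that path gives $1\le u(s)\cosh((\ell+\frac12)\beta_2)$, a contradiction. So every descending policy takes path 2.

**(c)** Fix an integer $r\ge14$ and set $H=8r^2$. Take a comb with vertices $(i,k)$, where $0\le i\le r^2$ and $0\le k\le r$. It has unit edges along the spine $k=0$ and along each tooth.

Set $f(i,0)=1+8ih\in[1,2]$, and extend $f$ along the teeth by $Pf=(1+h)f$. Let $\delta_k=f(i,k)-f(i,k-1)$. Then $\delta_1$ equals $-6h$ for $i=0$, equals $12h$ for $i=r^2$, and equals $3hf(i,0)$ otherwise. Also $\delta_{k+1}=\delta_k+2hf(i,k)$. By induction,
$$1/2\le f(i,k)\le3,\qquad (k-7)h\le\delta_k\le(6k+6)h.$$

Add a goal with $f(g)=10$, and join it to each $(i,r)$ by an edge of weight
$$\frac{\delta_r+hf(i,r)}{10-(1+h)f(i,r)}=\Theta(1/r).$$
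Now $Pf=(1+h)f$ away from $g$, so $u=f/10$ and $d(\cdot,g)\le\log20$.

Start uniformly on the spine. Following the tooth takes $T=r+1$ steps. The total weight is $\Theta(r^3)$, so $\sum\rho^2/c=O(r^2)$. Thus $C=O(1)$ and $L=O(\log r)$. At $(i,0)$ with $i<r^2$, the next spine vertex gains $8h$ in $f$, while the tooth gains at most $6h$. The greedy policy therefore walks to the end of the spine, which takes $r^2/2$ steps on average.

**(d)** On a cycle of $n=\lfloor T^3/10\rfloor$ states, let the behavior step $+1$ with probability $2/3$ and $-1$ otherwise. Take $s$ uniform, $g=s-T$ and $H=T^2$. Walking backward has mean time $T$ and $C=3$.

Index states by their offset $x\in\{0,\dots,n\}$ from the goal. For the same walk on $\mathbb Z$, let $a$ and $b$ be the expected discounts at the first visits to $-1$ and $+1$. Then $a\le1/2$. Also $\gamma^3\le b\le\gamma$, by Jensen's inequality and the mean passage time $3$. We have
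$$u(x)=A\,a^x+B\,b^{\,n-x},$$
where $u(0)=u(n)=1$ forces $0\le A\le1$ and $B\ge1/2$. Therefore
$$u(T)-u(T-1)\ge-2^{1-T}+\frac{e^{-0.3T}}{2(T^2+1)}>0$$
for large $T$. A descending policy can never visit offset $T-1$. It must go around the cycle, which takes $n-T$ steps. ∎
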